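# Minimum Cycle Bases in Undirected Networks Have No Compact Linear Formulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum cycle basis problem asks for a lightest basis of the cycle space over $\mathbb F_2$ of a graph with non-negative edge weights. It is solvable in polynomial time, and in planar graphs it is a minimum cut basis problem, which the Gomory-Hu algorithm solves. We prove that it nevertheless has no linear programming formulation of polynomial size. As usual, a formulation may use additional variables and depend arbitrarily on the graph, while the weights enter only the objective function.

There are $n$-vertex graphs, planar after the deletion of two vertices, for which every exact formulation has $2^{n^{\Omega(1)}}$ inequalities. If one deletion suffices, we show that the problem still reduces to a Gomory-Hu computation. We also consider approximations. For every small $\varepsilon>0$ there is a graph of maximum degree three with $2^{O(1/\varepsilon)}$ vertices for which every linear relaxation accurate to a factor $1+\varepsilon$ has $2^{2^{\Omega(1/\sqrt\varepsilon)}}$ inequalities. No complexity assumption is used.

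**Keywords:** cycle basis problem, cut basis problem, extended formulations, planar graphs

## 1 Introduction

Let $G=(V,E)$ be a connected simple graph with $n$ vertices and $m$ edges, and let $w\in\mathbb R_+^E$. The cycles of $G$ span the *cycle space* $\mathfrak C\subseteq\mathbb F_2^E$. A *cycle basis* $\mathcal C$ is a basis of $\mathfrak C$ consisting of cycles. Its *load vector* $x\in\mathbb Z^E$ records how many members of $\mathcal C$ contain each edge, so the weight of $\mathcal C$ is $w\cdot x$. The *min cycle basis problem* MinCB asks for a basis of least weight. We denote this weight by $z(w)$. Replacing cycles by cuts gives the *min cut basis problem* MinDB.

A polyhedron $Q\subseteq\mathbb R^E$ has *size* at most $R$ if it is the projection of a polyhedron given by $R$ inequalities and any number of equations. We call $Q$ a *$(1+\varepsilon)$-relaxation* for $G$ if it contains the load vectors of all cycle bases and
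$$\min_{x\in Q}w\cdot x\ \ge\ \frac{z(w)}{1+\varepsilon}\qquad\text{for all }w\in\mathbb R^E_+.$$
For $\varepsilon=0$ we speak of an *exact formulation*. Examples are the convex hull of the load vectors and its dominant.

Horton [Hor87] showed that MinCB is polynomially solvable. Bunke, Hamacher, Maffioli and Schwahn [BHMS07] proved that a Gomory-Hu tree [GH61] solves MinDB, and hence MinCB in planar graphs (see also [HM94]). They then gave integer programming formulations for fundamental cut bases. In all their tests, the linear relaxation was weaker than the bound obtained by solving the unconstrained problem combinatorially. They also proposed to carry their formulations over to circuit bases of binary matroids. This raises the question of whether a small linear program can express even the unconstrained problem. We show that this fails already for graphic matroids, that is, for MinCB.

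- Exact formulations need size $2^{n^{\Omega(1)}}$ on some graphs which are planar after the deletion of two vertices (Theorem 5.4).
- $(1+\varepsilon)$-relaxations need size $2^{2^{\Omega(1/\sqrt\varepsilon)}}$ on some graphs of maximum degree three with $2^{O(1/\varepsilon)}$ vertices (Theorem 5.5).

To our knowledge, no superpolynomial bound was known for MinCB. The study of such bounds goes back to Yannakakis [Yan91]. The best known example of a polynomial graph problem without a compact formulation is matching, by a theorem of Rothvoss [Rot17]. Maximum weight matching does, however, have $(1+\varepsilon)$-relaxations of size $n^{O(1/\varepsilon)}$ (see [BP15]). Our second result excludes even size $n^{\mathrm{poly}(1/\varepsilon)}$ for MinCB.

Matroid polytopes are closely related. They have polynomial size for regular matroids [AF22], and exponential size for some matroids by a counting argument [Rot13]. The recent preprint [BI26] obtains lower bounds through bounded independence and gives explicit matroids, which are not binary. The bounded independence of a random codeword was used in [CFM+25] for monotone circuit lower bounds on a rank problem. We claim no novelty for the general principle that bounded independence misleads small formulations, but we prove the version we need in full. Our proof borrows the approximation by low-degree squares from [LRS15] and the truncation of a planted solution from [BHK+19]. Exponential bounds for constraint satisfaction problems in this line of work are due to [KMR17] and [KL26].

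Section 2 extends the Gomory-Hu approach to graphs one vertex away from planarity. In Section 3 we show that with a second vertex MinCB encodes arbitrary linear systems over $\mathbb F_2$. Section 4 compares the values of a small linear program under two distributions of weights. Section 5 combines these results with Reed-Muller codes to obtain the lower bounds. The last section lists open questions.

## 2 Solving the cycle basis problem one vertex away from planarity

Let $\mathfrak C_j$ be the span of the cycles of weight at most $j$. We use the following standard consequences of the greedy algorithm. Call a family in $\mathfrak C$ *sufficient* if, for every $j$, its members of weight at most $j$ span $\mathfrak C_j$. Every minimum basis is sufficient, and every sufficient family contains a basis of weight $z(w)$. Allowing arbitrary elements of $\mathfrak C$ in a basis does not change $z(w)$, because they decompose into edge-disjoint cycles. For integer weights,
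$$z(w)=\sum_{j=0}^\infty\operatorname{codim}\mathfrak C_j,\tag{2.1}$$
where codimensions are taken in $\mathfrak C$.

Suppose that $H=G-\alpha$ is planar for some vertex $\alpha$. We may assume that $H$ is connected, since its components can be treated separately. Let $T$ be a shortest path tree of $G$ rooted at $\alpha$, and let $C_e$ be the fundamental cycle of an edge $e\notin T$. Let $S$ be a Gomory-Hu tree of the dual graph $H^*$. Each edge $f$ of $S$ defines a cut of $H^*$, and thus an element $C_f$ of the cycle space of $H$.

Form a multigraph $K$ from $S$ by adding one edge for every $e\in E\setminus T$. This edge is the dual of $e$ if $e$ belongs to $H$, and a loop otherwise. Give each edge $g$ of $K$ the weight $w(C_g)$.

**Proposition 2.1.** *If $S'$ is a maximum weight spanning tree of $K$, then $\{C_g:g\in E(K)\setminus S'\}$ is a basis of $\mathfrak C$ of weight $z(w)$.*

*Proof.* A cycle $C$ through $\alpha$ is the sum of the cycles $C_e$ with $e=uv\in C\setminus T$. Each of them has weight at most $d(\alpha,u)+w_e+d(v,\alpha)\le w(C)$. The sets $C_f$ form a minimum basis for $H$ by [BHMS07, Proposition 2.2 and Theorem 2.5]. Hence the family of all $C_g$ is sufficient.

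Write each $C_g$ as a column in the basis $\{C_e:e\notin T\}$. The column of $f\in S$ has a one in row $e$ exactly if the edge of $K$ belonging to $e$ crosses the cut defined by $f$. The resulting matrix is therefore the fundamental cycle matrix of $K$ with respect to $S$. Its column bases are the complements of the spanning trees of $K$. □

Thus, with one additional vertex, the linear algebra in MinCB reduces to a spanning tree computation.

## 3 Encoding linear systems with two additional vertices

A *system* is a set of homogeneous equations over $\mathbb F_2$, each containing one, two or three variables, together with $N$ distinguished variables $u_1,\dots,u_N$, the *terminals*. Every variable occurs in some equation. The *incidence graph* joins each equation to its variables, and its number of edges is the *length* of the system. For $y\in\{0,1\}^N$ put
$$\nu(y)=\dim\{\text{solutions with }u_i=0\text{ whenever }y_i=1\}.$$
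A system is *normal* if each terminal occurs in exactly one equation and each cycle of the incidence graph contains at least four equations.

**Lemma 3.1.** *For every system of length $L$ there is a normal system of length $O(L)$ with the same function $\nu$. There is also one of length $O(L^2)$ whose incidence graph is planar.*

*Proof.* For each terminal $u$, add an equation $u+u'=0$ and make the new variable $u'$ the terminal. To *subdivide* an incidence between a variable $p$ and an equation, replace $p$ in that equation by a new variable $p'$ and add $p+p'=0$. Neither operation changes $\nu$. Subdividing every incidence makes the system normal.

For planarity, we insert the standard crossover (see [McC81]) before this last step. Draw the incidence graph with $O(L^2)$ simple crossings. Subdivide so that each crossing is one of two equations $p+p'=0$ and $q+q'=0$, where $p,q,p',q'$ are new variables surrounding the crossing in this order. Replace these two equations by
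$$p+q+r=0,\qquad q+p'+r=0,\qquad q'+p+r=0,$$
with a new variable $r$. They are equivalent to $p'=p$, $q'=q$ and $r=p+q$. Placing $r$ at the crossing and the equations in three of the four quadrants removes the crossing. □

Given a normal system, we construct a graph $H$ with one vertex for each variable. For an equation with variables $p_1,\dots,p_d$ we add a cycle, its *ring*, consisting of $d$ *segments*. The $j$-th segment starts with an edge of weight 2 from $p_j$ to a new vertex, called a *port*. It continues with four edges of weight 1, through three further new vertices, to $p_{j+1}$, where $p_{d+1}=p_1$. If the incidence graph is planar, so is $H$.

The graph $G$ arises from $H$ by adding two vertices $\alpha,\beta$ and the following edges.

| Edge | Weight |
|---|---|
| $\alpha v$ for every vertex $v$ of $H$ | 9 |
| $\alpha\beta$ | 2 |
| $\beta v$ for every port $v$ | 8 |
| $\beta p$ for every non-terminal variable $p$ | 9 |
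| $e_i=\beta u_i$ for $i=1,\dots,N$ | $9-y_i$ |

We denote these weights by $w_y$. The graph does not depend on $y$, and its number $m$ of edges is linear in the length of the system.

**Theorem 3.2.** *For every normal system there is a number $z_0$ such that*
$$z(w_y)=z_0-\sum_{i=1}^Ny_i+\nu(y)\qquad\text{for all }y\in\{0,1\}^N.$$
*Moreover, for each $a\in\{0,1\}^N$ some minimum cycle basis for $w_a$ has a load vector $x^a$ with $x^a_{e_i}\le2$ for all $i$ and $w_y\cdot x^a\le20m$ for all $y$.*

*Proof.* Each edge $e$ of $G-\alpha$ forms a triangle $\Delta_e$ with $\alpha$. These triangles are a cycle basis, and each has weight 19 or 20. Hence $\mathfrak C_{20}=\mathfrak C$. We claim that the cycles of weight at most 19 are the following:

1. the triangles $\Delta_e$ for which $e$ has weight 1 or 8;
2. the triangles $\beta pv$, where $pv$ is the first edge of a segment;
3. the rings.

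A cycle through $\alpha$ which avoids the edge $\alpha\beta$ spends weight 18 at $\alpha$. A cycle using $\alpha\beta$ spends at least 19 at $\alpha$ and $\beta$. This leaves only type 1.

A cycle through $\beta$ but not $\alpha$ spends at least 16 at $\beta$. Its remaining path joins two neighbours of $\beta$ in $H$, and so has weight at least 4 unless it is the first edge of a segment. This gives type 2.

Finally, a cycle of $H$ of weight at most 19 has at most three segments. Its variables and the equations of its segments form a closed walk in the incidence graph. By normality, this walk lies in a tree. If two different rings met at one of its variables, the walk would have to visit that variable twice. Hence the cycle is a ring, and the claim follows.

The cycles of weight at most 18 are therefore the rings and, for each $i$ with $y_i=1$, one triangle of type 2 and weight exactly 18. Each has an edge contained in none of the others, so they are independent. It follows that
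$$\sum_{j=0}^{18}\operatorname{codim}\mathfrak C_j=z_0-\sum_iy_i$$
with $z_0$ independent of $y$.

It remains to compute $\operatorname{codim}\mathfrak C_{19}$. A linear form on $\mathfrak C$ is specified by its values $\varphi(e)$ on the triangles $\Delta_e$. Its value on a cycle is the sum of $\varphi(e)$ over the edges of the cycle not incident with $\alpha$. The three types of cycles impose the following conditions.

1. $\varphi$ vanishes on the edges of weight 1, on the edges from $\beta$ to ports, and on $e_i$ if $y_i=1$.
2. $\varphi(pv)=\varphi(\beta p)$ for the first edge $pv$ of each segment.
3. Given the first two conditions, the assignment $p\mapsto\varphi(\beta p)$ satisfies every equation.

Thus $\operatorname{codim}\mathfrak C_{19}=\nu(y)$, and (2.1) gives the formula.

The rings, the triangles of type 2 and all triangles $\Delta_e$ form a sufficient family for every $w_a$. Each member has weight at most 20 under every $w_y$, and exactly two members contain $e_i$. This proves the second statement. □

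## 4 Linear formulations and bounded independence

A random vector $y\in\{0,1\}^N$ is *$t$-wise independent* if any $t$ or fewer of its coordinates are independent and uniform. We show that the value of a small linear program cannot be much larger, on average, for such a vector than for a uniform one.

### 4.1 Approximation by squares

Norms of functions refer to the standard Gaussian measure on $\mathbb R^N$, and $Z$ is a standard Gaussian vector. Norms of tensors are Euclidean. Write $f=\sum_jf_j$ for the Hermite expansion, with $f_j$ of degree $j$, and put $T_\tau f=\sum_je^{-\tau j}f_j$. For real $\tau\ge0$,
$$T_\tau f(\xi)=\mathbb E f(\rho\xi+\sigma Z),\qquad\rho=e^{-\tau},\quad\rho^2+\sigma^2=1.$$
We use three classical facts.

- **(F1)** If $1<p\le q<\infty$ and $e^{-2\tau}\le(p-1)/(q-1)$, then $\|T_\tau f\|_q\le\|f\|_p$ [Nel73].
- **(F2)** If $\tau$ is complex and $|\operatorname{Im}\tau|\le\operatorname{Re}\tau$, then $\|T_\tau f\|_4\le\|f\|_4$ ([Ste70, Chapter III], [Epp89]).
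- **(F3)** If all derivatives of $f$ are bounded, then $\mathbb E\|\nabla^kf(Z)\|^2=\sum_jj(j-1)\cdots(j-k+1)\|f_j\|_2^2$.

The first lemma is a dual, Gaussian form of a tail space estimate in [MN14, Section 5].

**Lemma 4.1.** *Let $h\in L^4$, $0<\theta\le1$ and $D\in\mathbb N$. Some polynomial $q$ of degree less than $D$ satisfies $\|T_\theta h-q\|_4\le e^{-D\theta^2/3}\|h\|_4$.*

*Proof.* By density and scaling we may assume that $h$ is a polynomial with $\|h\|_4=1$. Let $f$ satisfy $\|f\|_{4/3}=1$ and be orthogonal to all polynomials of degree less than $D$. By duality, it suffices to bound the entire function $\phi(\tau)=\mathbb E[f\,T_\tau h]$ at $\tau=\theta$.

On the triangle $|\operatorname{Im}\tau|\le\operatorname{Re}\tau\le1$ we have $|\phi|\le1$ by (F2). On its vertical side, (F1) and $e^{-4/3}<1/3$ give
$$|\phi(\tau)|\le\|T_\tau h_{\ge D}\|_4\le\|T_{\tau-2/3}h_{\ge D}\|_2\le e^{-D/3}.$$
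Now $\operatorname{Re}\tau^2$ vanishes on the two slanted sides and is at most 1 on the vertical side. Hence $|\phi(\tau)e^{D\tau^2/3}|\le1$ on the boundary. By the maximum principle, this also holds at $\tau=\theta$. □

**Lemma 4.2.** *Let $b\ge1$ be an integer, $0<\sigma<1$ and $\rho=\sqrt{1-\sigma^2}$. Let $u:\mathbb R^N\to[0,1]$ be measurable and $F(\xi)=\mathbb Eu(\rho\xi+\sigma Z)$. Then some polynomial $q$ of degree $O(b^7\sigma^{-4})$ satisfies $\|F-q^2\|_2\le12\cdot2^{-b}$. The implied constant is absolute.*

*Proof.* Replace $u$ by $\max(u,e^{-b})$, which changes $F$ by at most $2^{-b}$. We will approximate $g=\sqrt F$ in $L^4$.

We first bound the derivatives of $g$. Fix $\xi$ and put $v(\zeta)=u(\rho\xi+\sigma\zeta)$. Then $\mathbb Ev=F(\xi)\ge e^{-b}$. Applying (F1) with exponents $1+1/b$ and 2 gives
$$b^{-k/2}\|v_k\|_2\le\|v\|_{1+1/b}\le F(\xi)^{b/(b+1)}\le eF(\xi).$$
Write
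$$F(\xi+\eta)=\mathbb Ev(Z+\rho\eta/\sigma)=\sum_k\langle A_k,\eta^{\otimes k}\rangle$$
with symmetric tensors $A_k$. The generating function of the Hermite polynomials shows that $\|A_k\|=(\rho/\sigma)^k\|v_k\|_2/\sqrt{k!}$. With $r=\sigma/(8\sqrt b)$ we obtain
$$\sum_{k\ge1}\|A_k\|r^k\le\frac e7F(\xi)<\frac12F(\xi).$$

The expression $\sum_k\|A_k\|r^k$ is a submultiplicative norm on power series, since symmetrizing a tensor does not increase its norm. The Taylor series of $g$ at $\xi$ is $\sqrt{F(\xi)}\sum_j\binom{1/2}jX^j$, where $X$ has norm at most $1/2$. It therefore has norm at most 2. Consequently
$$\|\nabla^kg(\xi)\|\le2\,k!\,r^{-k}\qquad\text{for all }\xi\text{ and }k.$$
Put $J=b+\lceil64b^2/r^2\rceil=O(b^3\sigma^{-2})$. By (F3) with $k=b$,
$$\|g_{>J}\|_2\le2\,b!\,r^{-b}(J-b)^{-b/2}\le2\cdot8^{-b}.$$

To pass to $L^4$, let $\theta=1/(8J)$ and $\tilde g=(I-T_\theta)^bg$. Then $\|\tilde g\|_\infty\le2^b$ and
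$$\|\tilde g\|_2\le(\theta J)^b+\|g_{>J}\|_2\le3\cdot8^{-b}.$$
Hence $\|\tilde g\|_4\le(\|\tilde g\|_2\|\tilde g\|_\infty)^{1/2}\le2\cdot2^{-b}$. Expanding $(I-T_\theta)^b$ shows that $g-\tilde g=T_\theta h$ with $\|h\|_\infty\le2^b$.

Lemma 4.1 with $D=\lceil6b/\theta^2\rceil=O(b^7\sigma^{-4})$ now gives a polynomial $q$ with $\|g-q\|_4\le3\cdot2^{-b}$. Thus
$$\|g^2-q^2\|_2\le\|g-q\|_4\|g+q\|_4\le11\cdot2^{-b}.$$
Adding the initial change of $F$ completes the proof. □

### 4.2 Optimal values of small linear programs

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. Let $Q\subseteq\mathbb R^E$ have size at most $R$. For $y\in\{0,1\}^N$, let $w_y$ arise from a fixed vector by subtracting $y_i$ in coordinate $e_i$, for $i=1,\dots,N$. Assume that $\ell(y)=\min_{x\in Q}w_y\cdot x\ge0$ for all $y$. For each $a\in\{0,1\}^N$, let $x^a\in Q$ satisfy $0\le x^a_{e_i}\le2$ for all $i$ and $w_y\cdot x^a\le M$ for all $y$.*

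*Let $b\ge1$ be an integer and $0<\sigma<1$. If $y$ is $t$-wise independent with $t\ge Cb^7\sigma^{-4}$, and $a$ is uniform, then*
$$\mathbb E\,\ell(y)\le\mathbb E[w_a\cdot x^a]+3\sigma N+12RM\,2^{-b}.$$

*Proof.* As in [Yan91], linear programming duality gives an identity
$$w_y\cdot x^a-\ell(y)=\sum_{j=1}^RU_j(a)V_j(y)\qquad\text{for all }a,y.\tag{4.1}$$
Here $U_j(a)\ge0$ is the slack of the $j$-th inequality at a fixed preimage of $x^a$, and $V_j(y)\ge0$ is an optimal dual multiplier. Omit the terms with $U_j\equiv0$ and rescale the others so that $\max U_j=1$. Then $V_j\le M$.

Let $\operatorname{pos}(\xi)\in\{0,1\}^N$ indicate the positive coordinates of $\xi$. Choose an integer $d=O(b^7\sigma^{-4})$ which is at least $2\sigma^{-4}$ and at least twice the degree bound of Lemma 4.2. Choose $C$ so that $t\ge2d$. For a function $U$ on $\{0,1\}^N$, let $\mathcal AU$ be the Hermite truncation to degree at most $d$ of
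$$\xi\mapsto\mathbb E\,U(\operatorname{pos}(\rho\xi+\sigma Z)).$$
The operator $\mathcal A$ is linear and fixes constants. Truncation is an orthogonal projection, so Lemma 4.2 gives polynomials $q_j$ of degree at most $d/2$ with $\|\mathcal AU_j-q_j^2\|_2\le12\cdot2^{-b}$.

Put $\xi_i=(2y_i-1)|Z_i'|$, where $Z'$ is an independent standard Gaussian vector. Then $y=\operatorname{pos}(\xi)$ almost surely, and any $t$ coordinates of $\xi$ are independent standard Gaussians. The polynomial $(\mathcal AU_j-q_j^2)^2$ has degree at most $t$, so its expectation at $\xi$ is its Gaussian expectation. Since $q_j^2\ge0$, we get
$$\mathbb E\max\{0,-\mathcal AU_j(\xi)\}\le12\cdot2^{-b}.$$
Apply $\mathcal A$ to (4.1) in the variable $a$, evaluate at $\xi$, and take expectations. This yields
$$\mathbb E\,\ell(y)\le\mathbb E[w_y\cdot\mathcal Ax(\xi)]+12RM\,2^{-b}.$$

The expression $w_y\cdot\mathcal Ax(\xi)$ is a sum of terms, each depending on at most $d+1$ coordinates of $\xi$. To compute its expectation we may therefore take $\xi$ to be fully Gaussian and $y=\operatorname{pos}(\xi)$.

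We now undo the truncation. This does not affect the contribution of the fixed part of $w_y$. By Cauchy-Schwarz, it changes the term containing $y_i$ by at most $2\rho^d\le2e^{-1/\sigma^2}\le2\sigma$. What remains is $\mathbb E[w_y\cdot x^a]$ with $a=\operatorname{pos}(\rho\xi+\sigma Z)$. This vector $a$ is uniform, and
$$\Pr[a_i\ne y_i]=\frac{\arcsin\sigma}\pi\le\frac\sigma2.$$
Hence $\mathbb E[w_y\cdot x^a]\le\mathbb E[w_a\cdot x^a]+\sigma N$, and the theorem follows. □

## 5 Lower bounds

### 5.1 A system from Reed-Muller codes

In view of Theorems 3.2 and 4.3, we need a short system for which $\nu$ is much larger under some $t$-wise independent distribution than under the uniform one.

Let $k$ be even, and let $s$ be a positive integer with $s\le k/16$ and $\lambda:=s^2/k\ge4$. Put
$$N=2^k,\qquad\Gamma=\frac{e^{-64\lambda}N}{60}.$$
Let $\mathrm{RM}(j)\subseteq\mathbb F_2^N$ be the space of value tables of polynomials of degree at most $j$ on $\mathbb F_2^k$.

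**Lemma 5.1.** *There are a system of length $O(kN)$ with $N$ terminals and a $2^s$-wise independent vector $y$ such that, for uniform $a$,*
$$\mathbb E\,\nu(y)-\mathbb E\,\nu(a)\ge\Gamma.$$

*Proof.* Take variables $p_{j,v}$ for $0\le j\le k$ and $v\in\{0,1\}^k$. Require $p_{0,v}=0$ if $v$ has more than $k/2-s$ ones. For $j\ge1$ require
$$p_{j,v}=p_{j-1,v}+v_j\,p_{j-1,v'},$$
where $v'$ is $v$ with its $j$-th bit flipped. Then $p_{k,v}$ is the value at $v$ of the multilinear polynomial with coefficients $p_{0,\cdot}$. We take the $p_{k,v}$ as terminals. They identify the solution space with $B=\mathrm{RM}(k/2-s)$.

Hoeffding's inequality gives $r:=\dim B\le e^{-2\lambda}N$. We also use the reverse estimate
$$\Pr[\mathrm{Bin}(k,\tfrac12)\le k/2-j]\ge\tfrac1{15}e^{-16j^2/k},$$
valid for even $k$ and integers $0\le j\le k/8$ [MV08, Proposition 7.3.2]. It shows that $\dim\mathrm{RM}(k/2-2s)\ge4\Gamma$.

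Let $y$ be uniform in $\mathrm{RM}(s)$. The dual code has minimum distance $2^{s+1}$ [MS77, Chapter 13], so $y$ is $2^s$-wise independent. Every $h\in\mathrm{RM}(k/2-2s)$ can be written as
$$h=(1+y)h+yh,$$
with pointwise products. Both summands lie in $B$. The first vanishes where $y=1$, and the second where $1+y=1$. Hence $\nu(y)+\nu(1+y)\ge4\Gamma$. Since $y$ and $1+y$ have the same distribution, $\mathbb E\,\nu(y)\ge2\Gamma$.

For the uniform case, we first observe that every subspace $B'\subseteq B$ has a support of size at least $(N/r)\dim B'$. Indeed, choose $r$ coordinates which determine the words of $B$. As $B$ is invariant under translations of $\mathbb F_2^k$, every translate of this set has the same property. Each translate thus meets the support of $B'$ in at least $\dim B'$ points, and averaging proves the observation.

Now start with $a=0$ and switch each coordinate to 1 at an independent exponential time of rate one. At time $\ln2$ the vector $a$ is uniform. The dimension $\nu(a)$ drops by one whenever a coordinate in the support of the current subspace is switched. By the observation, this happens at rate at least $(N/r)\nu(a)$. At time $\ln 2$ we therefore have
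$$\mathbb E\,\nu(a)\le r\,2^{-N/r}\le N\,2^{-e^{2\lambda}}\le\Gamma,$$
where the last step uses $\lambda\ge4$. □

### 5.2 Exact and approximate formulations

Apply either version of Lemma 3.1 to this system, and let $G$ be the graph of Section 3. In the first version it has $m=O(kN)$ edges. In the second it has $m=O(k^2N^2)$ edges and $G-\alpha-\beta$ is planar.

**Proposition 5.2.** *There is an absolute constant $c_0>0$ such that the following holds. If $b=\lfloor c_02^{s/7}e^{-37\lambda}\rfloor\ge1$ and $0\le\varepsilon\le\Gamma/(80m)$, then every $(1+\varepsilon)$-relaxation for $G$ has size at least $\Gamma2^b/(480m)$.*

*Proof.* Let $Q$ be such a relaxation, of size $R$. Since $z(w_y)\le20m$, its optimal values satisfy $\ell(y)\ge z(w_y)-\Gamma/4$.

Put $\sigma=\Gamma/(12N)=e^{-64\lambda}/720$. For small enough $c_0$ we have $Cb^7\sigma^{-4}\le2^s$. We can thus apply Theorem 4.3 with the vectors $x^a$ of Theorem 3.2, with $M=20m$, and with the vector $y$ of Lemma 5.1. This gives
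$$\mathbb E\,z(w_y)-\mathbb E\,z(w_a)\le\frac\Gamma2+240Rm\,2^{-b}.$$
Both $y$ and $a$ have $N/2$ ones on average. By Theorem 3.2 and Lemma 5.1, the left side is therefore at least $\Gamma$. □

The next lemma allows us to adjust the degrees and the number of vertices.

**Lemma 5.3.** *If $G$ arises from $G'$ by contracting a forest, without deleting any other edge, then every $(1+\varepsilon)$-relaxation for $G'$ projects to one for $G$ of no larger size.*

*Proof.* Omitting the coordinates of the forest is an isomorphism of the cycle spaces, and every cycle of $G$ is the image of a cycle of $G'$. Hence the projection contains all load vectors of $G$. Extending $w$ by zero on the forest preserves $z(w)$. □

**Theorem 5.4.** *There is a constant $c>0$ such that for every sufficiently large $n$ some connected graph on $n$ vertices has the following properties. It is planar after the deletion of two vertices, and every $(1+1/n)$-relaxation of* MinCB *for it has size at least $2^{n^c}$. In particular, the bound holds for every exact formulation.*

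*Proof.* Take $s=\lfloor(\log_2n)/2001\rfloor$ and $k=1000s$, so that $\lambda=s/1000$. Use the planar version of the construction. For large $n$ it has at most $n$ edges and vertices, and $\Gamma\ge80$. Since $(\ln2)/7-0.037>0.06$, we also have $b\ge e^{s/20}=n^{\Omega(1)}$.

Proposition 5.2 with $\varepsilon=1/n$ gives the lower bound $2^b/(6n)$. By Lemma 5.3 we may attach pendant edges until there are $n$ vertices. □

**Theorem 5.5.** *There is a constant $c>0$ such that for every sufficiently small $\varepsilon>0$ some connected graph of maximum degree three with $2^{O(1/\varepsilon)}$ vertices has no $(1+\varepsilon)$-relaxation of* MinCB *of size less than $2^{2^{c/\sqrt\varepsilon}}$.*

*Proof.* Take $k=\kappa^2$ and $s=2\kappa$ for an even integer $\kappa\ge32$, so that $\lambda=4$. Use the first version of the construction. Then $\Gamma/(80m)\ge c_1/\kappa^2$ for an absolute constant $c_1>0$.

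Choose the largest even $\kappa$ with $c_1/\kappa^2\ge\varepsilon$. The graph has $2^{O(1/\varepsilon)}$ edges, and $b=\Omega(2^{2\kappa/7})$. Proposition 5.2 gives the lower bound $\varepsilon2^b/6$, which has the required form. Finally, split each vertex of large degree into a path of vertices of degree at most three, and apply Lemma 5.3. □

**Corollary 5.6.** *For every $K\ge1$ there is a constant $c_K>0$ such that, for all large $n$, some connected $n$-vertex graph of maximum degree three has no $(1+c_K/(\log\log n)^2)$-relaxation of* MinCB *of size at most $2^{(\log n)^K}$.*

*Proof.* Apply Theorem 5.5 with $\varepsilon=c_K/(\log\log n)^2$ and $c_K=c^2/(K+1)^2$, taking logarithms to base two. The graph has fewer than $n$ vertices, and the size bound is $2^{(\log n)^{K+1}}$. Subdivide an edge until there are $n$ vertices, and apply Lemma 5.3. □

## 6 Conclusion and Further Research

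The reduction of MinCB to a Gomory-Hu computation survives the addition of one vertex to a planar graph. With two additional vertices, the optimal value encodes the dimension of the solution space of an arbitrary binary system. As a consequence, this polynomially solvable problem has no compact linear formulation, even on such graphs. On general graphs, its relaxations need a size which is doubly exponential in a power of $1/\varepsilon$.

Several questions remain. The exponent in Theorem 5.4 is very small, and we have not tried to optimize it. Proposition 2.1 gives an algorithm but no formulation, so the size of formulations for graphs one vertex away from planarity is not settled here. We also do not know whether some fixed $\varepsilon>0$ forces superpolynomial size. This would follow from a version of Lemma 5.1 with length $O(N)$, gap $\Omega(N)$ and independence growing faster than every power of $\log N$.

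Our bounds concern linear formulations of the unconstrained problem. They do not cover semidefinite formulations, or relaxations which are only required to contain the fundamental bases.
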